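# Gradient projection with rescaling on convex cones: least-norm convergence for bounded steps and application to SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bessi and Soumare minimize a function $J$ on a closed convex cone by alternating a rescaling with an exact line search along the projection of $-\nabla J$. They prove convergence when $J$ is strongly convex and $\nabla J$ is $L$-Lipschitz. We study this method in a Hilbert space, for a convex $J$ with $L$-Lipschitz gradient that has a minimizer on the cone. Let $\bar\alpha$ be the minimizer of least norm. We bound the error in value by $L\|\bar\alpha\|^2/(k+2)$, with an optimal leading constant. Suppose next that the line search is limited to $[0,\rho]$ with $\rho<2/L$, and that the starting point is not orthogonal to $\nabla J(\bar\alpha)$. Then the error is asymptotically equal to $\|\bar\alpha\|^2$ divided by the sum of the step sizes. Moreover, the iterates converge in norm to $\bar\alpha$ if the rescaling is limited to $[0,1]$ or if $\bar\alpha$ is the only solution on its ray. For every $\rho>2/L$, convergence of the iterates can fail in $\mathbb R^4$. A variant with one additional scalar variable converges in norm to $\bar\alpha$ without the orthogonality restriction, and needs the gradient to be Lipschitz only on bounded sets.

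**Keywords:** optimization on convex cones, gradient projection, conic descent, least-norm solution, exact convergence rate, hard-margin SVM

**2020 MSC:** 90C25, 90C52, 47N10

## 1 Introduction

We consider the problem

$$\min_{\alpha\in\Omega}J(\alpha),\tag{1.1}$$

where $\Omega$ is a closed convex cone in a real Hilbert space $H$ with inner product $(\cdot,\cdot)$, and $J:H\to\mathbb R$ is convex and continuously differentiable. Throughout, the solution set $S$ is assumed nonempty. We write $\bar\alpha$ for its element of least norm, and we set

$$R=\|\bar\alpha\|,\qquad \bar J=J(\bar\alpha),\qquad \bar g=\nabla J(\bar\alpha).$$

The projection onto $\Omega$ is $P_\Omega$, and the dual cone is $\Omega^*=\{q:(q,\alpha)\ge0\ \ \forall\alpha\in\Omega\}$.

Algorithm (1) of Bessi and Soumare [2] starts from $\alpha^0\in\Omega$ with $J(\alpha^0)<J(0)$ and computes

$$\beta^k=t_k\alpha^k,\qquad d^k=P_\Omega(-\nabla J(\beta^k)),\qquad \alpha^{k+1}=\beta^k+r_kd^k,$$

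where $t_k$ and $r_k$ come from exact line searches. Their convergence result [2, Proposition 3.8] gives $\alpha^k\to\bar\alpha$, without a rate, when $H=\mathbb R^n$, $J$ is strongly convex and $\nabla J$ is $L$-Lipschitz. Their application is the dual of the hard-margin support vector machine (SVM). With a linear kernel and more samples than features, the Hessian of this problem is singular, so that result does not apply.

The iteration is the Euclidean case of the conic descent method of Duchi, Hinder, Naber and Ye [6], and it is close to the rescaled greedy algorithm of Gao and Petrova [7]. For convex $J$ and an arbitrary norm on $\mathbb R^n$, the known bound on the error in value is $2LR^2/(k+2)$ [6]. For a momentum variant, Li and Giannakis [12] obtain the same bound up to a trajectory-dependent correction, and a bound of order $k^{-1/2}$ on the distance from the current gradient to $\Omega^*$. These estimates do not give convergence of the iterates when the solution is not unique.

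For the classical gradient projection method, convergence of the iterates is known with Armijo steps [10] and with bounded exact steps [13]. Conic descent, however, belongs to the Frank–Wolfe family. Bolte, Combettes and Pauwels [3], building on [4], showed that Frank–Wolfe iterates may fail to converge under each of the usual step rules, including the short step. Methods that select the least-norm solution normally do so through an anchor or a Tikhonov term; see [8, 9, 11].

We show that the rescaling can perform this selection by itself. Put $T_k=r_0+\dots+r_{k-1}$ and consider the condition

$$(\bar g,\alpha^0)>0.\tag{N}$$

It holds, for instance, when $\bar g\ne0$ and $\alpha^0$ is interior to $\Omega$. It requires neither uniqueness nor strict complementarity. Our results are as follows; in the first three, $\nabla J$ is $L$-Lipschitz.

1. The unmodified algorithm satisfies $J(\beta^k)-\bar J\le LR^2/(k+2)$ whenever its line searches have solutions. This contains [2, Proposition 3.8] and halves the bound of [6] for Hilbert norms. The leading constant is optimal (Proposition 3.3, Example 3.7).

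2. Assume (N), and limit the search for $r_k$ to $[0,\rho]$ with $\rho<2/L$. Then $T_k(J(\beta^k)-\bar J)\to R^2$ on every instance. If moreover $t_k$ is limited to $[0,1]$, or $\bar\alpha$ is the only solution on its ray (as for quadratic $J$), then $\alpha^k\to\bar\alpha$ and $T_kd^k\to\bar\alpha$ in norm (Theorem 3.5, Corollary 3.6).

3. The threshold $2/L$ cannot be increased. For every $\rho\in(2/L,\infty]$ there is an instance in $\mathbb R^4$, satisfying all the other assumptions, whose iterates do not converge (Proposition 3.8).

4. If $\nabla J$ is Lipschitz on bounded sets and $0\notin S$, a penalized variant with backtracking converges in norm to $\bar\alpha$ with error $O(1/k)$ in value. It needs neither (N) nor any further condition on $S$ (Theorem 4.1).

The exact law in item 2 may be compared with the lower bound of Canon and Cullum [5] for the Frank–Wolfe method, which is of order $k^{-1-\varepsilon}$ along a subsequence.

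Section 2 collects standard facts. Section 3 proves items 1–3 and treats the SVM problem, and Section 4 proves item 4.

## 2 A review of cone projections and smooth convex functions

The three lemmas of this section are classical (see [1]). We include their short proofs.

**Lemma 2.1.**

i) Let $g\in H$, $d=P_\Omega(-g)$ and $q=g+d$. Then $q\in\Omega^*$, $(q,d)=0$ and $\|d\|=\operatorname{dist}(g,\Omega^*)$.

ii) We have $\bar g\in\Omega^*$, $(\bar g,\bar\alpha)=0$, and $J(\alpha)-\bar J\ge(\bar g,\alpha)$ for all $\alpha\in H$.

**Proof.** i) The projection satisfies $(q,\alpha-d)\ge0$ for all $\alpha\in\Omega$. Taking $\alpha=0$ and $\alpha=2d$ gives $(q,d)=0$, and hence $q\in\Omega^*$. For $q'\in\Omega^*$ we have $\|d\|^2=-(g,d)\le(q'-g,d)$. So $\|d\|\le\|q'-g\|$, with equality for $q'=q$.

ii) Apply the same argument to the inequality $(\bar g,\alpha-\bar\alpha)\ge0$, and then use convexity. □

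We write $D(x,y)=J(x)-J(y)-(\nabla J(y),x-y)\ge0$.

**Lemma 2.2.** If $\nabla J$ is $L$-Lipschitz on the ball $\{\|z\|\le3B\}$, then for $\|x\|,\|y\|\le B$,

$$D(x,y)\ge\frac1{2L}\|\nabla J(x)-\nabla J(y)\|^2.$$

**Proof.** Let $v=\nabla J(x)-\nabla J(y)$, which is the gradient of $D(\cdot,y)$ at $x$. The point $x-v/L$ lies in the ball. The descent lemma gives $0\le D(x-v/L,y)\le D(x,y)-\|v\|^2/(2L)$. □

**Lemma 2.3.** Let $z^k\in\Omega$ with $J(z^k)\to\bar J$. Then $\liminf\|z^k\|\ge R$. If also $\limsup\|z^k\|\le R$, then $z^k\to\bar\alpha$ in norm.

**Proof.** The set $\Omega$ is weakly closed and $J$ is weakly lower semicontinuous, so every weak subsequential limit lies in $S$. Weak lower semicontinuity of the norm gives the first claim. In the second case, every such limit has norm at most $R$ and therefore equals $\bar\alpha$. Thus $z^k\rightharpoonup\bar\alpha$ and $\|z^k\|\to\|\bar\alpha\|$, which implies convergence in norm. □

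## 3 Optimization on a convex cone without strong convexity

### 3.1 The algorithm and the decrease of the cost

Let $I$ be one of the intervals $\mathbb R_+$ and $[0,1]$.

**Algorithm (A)**

- Choose $\alpha^0\in\Omega$ with $J(\alpha^0)<J(0)$.
- For $k\ge0$:
  - take $t_k\in\arg\min_{t\in I}J(t\alpha^k)$ and set $\beta^k=t_k\alpha^k$;
  - set $g^k=\nabla J(\beta^k)$ and $d^k=P_\Omega(-g^k)$;
  - choose $r_k>0$ and set $\alpha^{k+1}=\beta^k+r_kd^k$.

For $\rho\in(0,\infty]$, we call *rule* $(E_\rho)$ the choice of $r_k$ as a minimizer of $J(\beta^k+rd^k)$ over $0\le r\le\rho$. The algorithm of [2] corresponds to $I=\mathbb R_+$ and rule $(E_\infty)$. When a search interval is unbounded, we consider runs in which the minima are attained.

The initialization forces $R>0$. We use the notation

$$e_k=J(\beta^k)-\bar J,\qquad a_k=\|d^k\|,\qquad q^k=g^k+d^k,\qquad p^k=q^k-g^{k+1}.$$

Thus $g^{k+1}-g^k=d^k-p^k$.

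**Definition 3.1.** Let $0<\theta\le2$. Step $k$ is *$\theta$-admissible* if

$$\min\{D(\beta^k,\beta^{k+1}),\,D(\beta^{k+1},\beta^k)\}\ge\frac{r_k}{2\theta}\|g^{k+1}-g^k\|^2.$$

By Lemma 2.2, this holds whenever $\nabla J$ is $L$-Lipschitz and $r_k\le\theta/L$.

**Lemma 3.2.** Every step satisfies

$$e_k\le(d^k,\bar\alpha),\qquad e_{k+1}\le(p^k,\bar\alpha),\qquad a_{k+1}\le\|p^k\|,\tag{3.1}$$

$$e_k-e_{k+1}\ge r_k(p^k,d^k)+D(\beta^k,\beta^{k+1}).\tag{3.2}$$

A $\theta$-admissible step also satisfies

$$e_k-e_{k+1}\ge\frac{r_k}4\|d^k+p^k\|^2,\tag{3.3}$$

$$a_{k+1}^2+\Big(\frac2\theta-1\Big)\|d^k-p^k\|^2+(t_{k+1}-1)^2a_k^2\le t_{k+1}^2a_k^2.\tag{3.4}$$

**Proof.** Optimality of $t_k$ means that $(t-t_k)(g^k,\alpha^k)\ge0$ for all $t\in I$. Taking $t=1$ and $t=0$ gives

$$(g^k,\alpha^k-\beta^k)\ge0,\qquad(g^k,\beta^k)\le0.\tag{3.5}$$

If $I=\mathbb R_+$, taking $t=2t_k$ shows that $(g^k,\beta^k)=0$. Hence, for either choice of $I$,

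$$(t_{k+1}-1)(g^k,\beta^k)\ge0.\tag{3.6}$$

By convexity and (3.5), for every index $j$,

$$e_j\le(g^j,\beta^j-\bar\alpha)\le(-g^j,\bar\alpha)\le(q^k-g^j,\bar\alpha).$$

The cases $j=k$ and $j=k+1$ are the first two inequalities of (3.1). The third holds because $a_{k+1}=\operatorname{dist}(g^{k+1},\Omega^*)$ and $q^k\in\Omega^*$.

Now write $d,p,r,t$ for $d^k,p^k,r_k,t_{k+1}$. Since $(q^k,d)=0$, we have $(g^{k+1},d)=-(p,d)$ and $(g^k,d)=-\|d\|^2$. From $\beta^k-\beta^{k+1}=(\alpha^{k+1}-\beta^{k+1})-rd$ and (3.5) we get $(g^{k+1},\beta^k-\beta^{k+1})\ge r(p,d)$. This is (3.2).

Similarly, $\beta^{k+1}-\beta^k=(t-1)\beta^k+trd$ and (3.6) give

$$e_k-e_{k+1}\le tr\|d\|^2-D(\beta^{k+1},\beta^k).\tag{3.7}$$

For an admissible step, the right side of (3.2) is at least $r(p,d)+\frac r4\|d-p\|^2=\frac r4\|d+p\|^2$. This proves (3.3). Comparing (3.2) with (3.7) yields

$$\frac2\theta\|d-p\|^2\le2t\|d\|^2-2(p,d)=(2t-1)\|d\|^2+\|d-p\|^2-\|p\|^2.$$

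Since $2t-1=t^2-(t-1)^2$ and $a_{k+1}\le\|p\|$, we obtain (3.4). □

The inequality $e_k\le Ra_k$, and the idea of turning it into a recursion for $e_k$, come from [6, 7]. We gain a better constant by using the first two inequalities of (3.1) together.

**Proposition 3.3.** In each of the following cases, $(e_k)$ is nonincreasing.

i) If all steps are $2$-admissible, then $T_ke_k\le R^2$.

ii) If $\nabla J$ is $L$-Lipschitz and $r_k\le2/L$ for all $k$, then $e_k\le R^2/(T_k+2/L)$.

iii) If $\nabla J$ is $L$-Lipschitz and rule $(E_\rho)$ is used with $1/L\le\rho\le\infty$, then $e_k\le LR^2/(k+2)$.

**Proof.** Suppose that, for some numbers $\gamma_k>0$ and all $k$,

$$e_k-e_{k+1}\ge\frac{\gamma_k}4\|d^k+p^k\|^2.\tag{3.8}$$

By (3.1), $R^2\|d^k+p^k\|^2\ge(e_k+e_{k+1})^2\ge4e_ke_{k+1}$. So, as long as $e_k>0$,

$$\frac{R^2}{e_k}\ge\frac{R^2}{e_0}+\sum_{j<k}\gamma_j.$$

If $\nabla J$ is $L$-Lipschitz, then $e_0\le J(0)-\bar J\le LR^2/2$, because $(\bar g,\bar\alpha)=0$. Hence i) and ii) follow from (3.3).

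For iii), note first that $d^k=0$ implies $e_j=0$ for all $j\ge k$. It therefore suffices to prove (3.8) with $\gamma_k=1/L$ when $d=d^k\ne0$. The derivative of $r\mapsto J(\beta^k+rd)$ is at most $(rL-1)\|d\|^2$, so $r_k\ge1/L$. Write $p=p^k$.

If $(p,d)\ge0$, then (3.2) and Lemma 2.2 give

$$e_k-e_{k+1}\ge\frac{(p,d)}L+\frac{\|d-p\|^2}{4L}=\frac{\|d+p\|^2}{4L}.$$

If $(p,d)<0$, put $v=q^k-\nabla J(\alpha^{k+1})$. Optimality of $r_k>0$ gives $(v,d)=-(\nabla J(\alpha^{k+1}),d)\ge0$. By Lemma 2.2 and (3.5),

$$J(\beta^k)-J(\alpha^{k+1})\ge r_k(v,d)+\frac{\|v-d\|^2}{2L}\ge\frac{\|v\|^2+\|d\|^2}{2L},$$

$$J(\alpha^{k+1})-J(\beta^{k+1})\ge\frac{\|p-v\|^2}{2L}.$$

We add these inequalities and use $\|v\|^2+\|p-v\|^2\ge\|p\|^2/2$. This gives

$$e_k-e_{k+1}\ge\frac{\|d\|^2+\|p\|^2}{4L}\ge\frac{\|d+p\|^2}{4L}.\qquad\square$$

If $J$ is also $\mu$-strongly convex, then iii) and $J(\alpha^{k+1})\le J(\beta^k)$ give

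$$\|\alpha^{k+1}-\bar\alpha\|^2\le\frac{2LR^2}{\mu(k+2)}.$$

This is [2, Proposition 3.8] with a rate.

### 3.2 Convergence to the least-norm solution

In gradient descent with steps at most $2/L$, the norm of the gradient does not increase. The next lemma is the analogue for Algorithm (A), in which $a_k$ must be divided by the accumulated rescaling. Put

$$s_0=1,\qquad s_k=t_1\cdots t_k,\qquad\delta=(\bar g,\beta^0).$$

**Lemma 3.4.** Suppose that (N) holds and all steps are $2$-admissible. Then $s_k>0$ and $\delta>0$. The sequence $m_k=a_k/s_k$ is nonincreasing and bounded below by $\delta/R$. Moreover,

$$\frac{\beta^k}{s_k}=\beta^0+\sum_{j<k}r_j\frac{d^j}{s_j},\tag{3.9}$$

$$T_ks_k\le R^2/\delta,\qquad T_ka_k\le a_0R^2/\delta.\tag{3.10}$$

**Proof.** We have $J(\beta^k)\le J(\beta^0)\le J(\alpha^0)<J(0)$, so every $t_k$ is positive. In particular $\delta=t_0(\bar g,\alpha^0)>0$. Dividing $\beta^{k+1}=t_{k+1}(\beta^k+r_kd^k)$ by $s_{k+1}$ gives (3.9). Inequality (3.4) gives $a_{k+1}\le t_{k+1}a_k$, that is, $m_{k+1}\le m_k$.

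Since $(\bar g,d^j)\ge0$, formula (3.9), Lemma 2.1 and (3.1) yield

$$\delta s_k\le(\bar g,\beta^k)\le e_k\le Ra_k.$$

Thus $m_k\ge\delta/R$. Finally, (3.10) follows from $T_ke_k\le R^2$ and $a_k\le a_0s_k$. □

In this setting the rescaling problems always have solutions. Indeed, $(\bar g,\alpha^0)>0$ and, inductively, $(\bar g,\alpha^{k+1})\ge\delta s_k>0$. Hence $J(t\alpha^k)\ge\bar J+t(\bar g,\alpha^k)\to\infty$ as $t\to\infty$.

Note also that $a_k=\operatorname{dist}(g^k,\Omega^*)$. So, under the assumptions of the lemma and with steps bounded away from zero, (3.10) bounds the dual infeasibility of the current iterate by $O(1/k)$.

**Theorem 3.5.** Suppose that (N) holds, that all steps are $\theta$-admissible for a fixed $\theta<2$, that $\sup_kr_k<\infty$, and that $T_k\to\infty$. Then:

i) $T_k\,(J(\beta^k)-\bar J)\to R^2$.

ii) $\beta^k/\|\beta^k\|\to\bar\alpha/R$ in norm.

iii) If $I=[0,1]$, or if $S\cap\mathbb R_+\bar\alpha=\{\bar\alpha\}$, then $\alpha^k$, $\beta^k$ and $T_kd^k$ all converge in norm to $\bar\alpha$.

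**Proof.** *Step 1: the decrease in one iteration.* By Lemma 3.4, $m_k$ decreases to a limit $m>0$. Dividing (3.4) by $t_{k+1}^2a_k^2$, we find

$$\Big(\frac2\theta-1\Big)\frac{\|d^k-p^k\|^2}{t_{k+1}^2a_k^2}+\Big(1-\frac1{t_{k+1}}\Big)^2\le1-\frac{m_{k+1}^2}{m_k^2}\longrightarrow0.$$

Hence $t_k\to1$ and $\|d^k-p^k\|=o(a_k)$. By (3.2),

$$e_k-e_{k+1}\ge(1-o(1))\,r_ka_k^2.\tag{3.11}$$

*Step 2: the values.* Since $T_k\to\infty$ and $m_j\to m>0$, formula (3.9) gives

$$\|\beta^k\|\le s_k\Big(\|\beta^0\|+\sum_{j<k}r_jm_j\Big)=(1+o(1))\,T_ka_k.\tag{3.12}$$

Proposition 3.3 shows that $e_k\to0$. By Lemma 2.3 and (3.12),

$$\liminf T_ka_k\ge R.\tag{3.13}$$

We sum (3.11) over the indices $j\ge k$ and use $r_j/T_j^2\ge1/T_j-1/T_{j+1}$:

$$e_k\ge(1-o(1))R^2\sum_{j\ge k}\frac{r_j}{T_j^2}\ge(1-o(1))\frac{R^2}{T_k}.$$

Together with $T_ke_k\le R^2$, this proves i).

*Step 3: the directions.* Fix $\eta\in(0,1)$, and let $l=l(k)<k$ be the largest index with $T_l\le\eta T_k$. The steps are bounded, so $l\to\infty$ and $T_l/T_k\to\eta$. By i),

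$$T_k(e_l-e_k)\to R^2(1-\eta)/\eta.$$

On the other hand, (3.11) gives

$$e_l-e_k\ge(1-o(1))(T_k-T_l)\min_{l\le j<k}a_j^2.$$

Therefore $\limsup_kT_k\min_{l\le j<k}a_j\le R/\sqrt\eta$.

Letting $\eta\uparrow1$ by a diagonal argument, we obtain indices $j=j(k)<k$ with $T_j/T_k\to1$ and $\limsup T_ka_j\le R$. In view of (3.13), $T_ka_j\to R$. Then (3.12) and Lemma 2.3 show that $\beta^{j(k)}\to\bar\alpha$ in norm.

Put $\lambda_k=s_k/s_{j(k)}$. By (3.9) and the monotonicity of $(m_i)$,

$$\Big\|\frac{\beta^k}{\lambda_k}-\beta^j\Big\|\le s_j\sum_{i=j}^{k-1}r_im_i\le a_j(T_k-T_j)\longrightarrow0.$$

Consequently

$$\frac{\beta^k}{\lambda_k}\to\bar\alpha,\qquad\lambda_k=\frac{a_k\,m_j}{a_j\,m_k}=(1+o(1))\frac{T_ka_k}R.\tag{3.14}$$

The first relation proves ii).

*Step 4: the iterates.* By (3.10), (3.13) and (3.14), the sequence $(\lambda_k)$ is bounded and $\liminf\lambda_k\ge1$.

If $I=[0,1]$, then $(s_k)$ is nonincreasing, so $\lambda_k\le1$ and $\lambda_k\to1$. Suppose instead that $S\cap\mathbb R_+\bar\alpha=\{\bar\alpha\}$, and let $\lambda$ be a cluster value of $(\lambda_k)$. Then $\lambda\bar\alpha$ is the limit of a subsequence of $(\beta^k)$, so it belongs to $S$, and $\lambda=1$.

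In both cases (3.14) gives $\beta^k\to\bar\alpha$ and $T_ka_k\to R$. In particular $r_kd^k\to0$, so $\alpha^k\to\bar\alpha$. Finally, by (3.1) and i),

$$\|T_kd^k-\bar\alpha\|^2\le T_k^2a_k^2-2T_ke_k+R^2\longrightarrow0.\qquad\square$$

**Corollary 3.6.** Let $\nabla J$ be $L$-Lipschitz, assume (N), and let $0<\rho<2/L$. Then Theorem 3.5 applies to rule $(E_\rho)$ and to the constant step $r_k=\rho$. If $J$ is quadratic, the conclusion of iii) holds for both choices of $I$.

**Proof.** The steps are $\rho L$-admissible, and $d^k\ne0$ by Lemma 3.4. As in the proof of Proposition 3.3, $r_k\ge\min\{\rho,1/L\}$, so $T_k\to\infty$. If $J$ is quadratic, then $t\mapsto J(t\bar\alpha)$ is a convex polynomial. It is nonconstant because $\bar J<J(0)$, so $t=1$ is its only minimizer. □

For a constant step $\rho<2/L$, the bound of Proposition 3.3 ii) is thus asymptotically attained on every instance satisfying (N). The bound for exact line search is attained as well.

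**Example 3.7.** Take $\Omega=\mathbb R_+^2$, $J(x,w)=\frac L2\big((x-1)^2+(w+1)^2\big)$ and $\alpha^0=(1,\frac14)$. Here $\bar\alpha=(1,0)$, condition (N) holds, and every exact step equals $1/L$. By Theorem 3.5, $ke_k\to LR^2$. So the leading constant in Proposition 3.3 iii) cannot be lowered, even under the assumptions of [2].

### 3.3 Failure of convergence for longer steps

In the following example, one coordinate oscillates with an amplitude that varies slowly. The cone converts this oscillation into a motion along the solution set.

**Proposition 3.8.** Let $L>0$ and $\rho\in(2/L,\infty]$. There exist a polyhedral cone $\Omega\subset\mathbb R^4$, a convex $J$ with $L$-Lipschitz gradient and a starting point with the following properties. Condition (N) holds and $S\cap\mathbb R_+\bar\alpha=\{\bar\alpha\}$, but for both choices of $I$, neither of the sequences $(\alpha^k)$ and $(\beta^k)$ produced by rule $(E_\rho)$ converges.

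**Proof.** *Step 1: the data.* Fix $0<\varepsilon\le10^{-6}$, and for $y\ne0$ let

$$\ell(y)=2+\varepsilon^2+\varepsilon\sin^2\big(\log\log(3+1/|y|)\big).$$

Then $|y\ell'(y)|\le\varepsilon$, so the derivative of $y\ell(y)$ lies in $[2-\varepsilon,2+3\varepsilon]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi'(y)=(1+\varepsilon^2)\,y\,\ell(y)$. Set

$$J(x,y,u,w)=\tfrac12(x-1)^2+\psi(y)+w,\qquad\Omega=\{u\ge\varepsilon|y|,\ w\ge0\}.$$

The function $J$ is convex, and its gradient is Lipschitz with constant $L_\varepsilon=(1+\varepsilon^2)(2+3\varepsilon)$. We have

$$S=\{(1,0,u,0):u\ge0\},\qquad\bar\alpha=(1,0,0,0),\qquad\bar g=(0,0,0,1).$$

We first run the algorithm with $I=\mathbb R_+$ and rule $(E_\infty)$ from $\alpha^0=(1,\frac1{10},\frac1{10},\frac1{10})$, for which $J(\alpha^0)<\frac12=J(0)$. Write

$$\beta^k=(x_k,y_k,u_k,w_k),\qquad b_k=1-x_k,\qquad\ell_k=\ell(y_k).$$

*Step 2: the recursion.* We show by induction that $w_k>0$ and $y_k\ne0$. Suppose that $\alpha^k$ has positive fourth coordinate and nonzero second coordinate. Then $t_k$ exists, and it is positive because $J(\alpha^k)<J(0)$. The identity $(g^k,\beta^k)=0$ reads

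$$b_kx_k=w_k+y_k\psi'(y_k)>0.\tag{3.15}$$

Hence $0<x_k<1$ and $b_k>w_k$. Projecting $-g^k=(b_k,-\psi'(y_k),0,-1)$ onto $\Omega$ gives

$$d^k=(b_k,\ -\ell_ky_k,\ \varepsilon\ell_k|y_k|,\ 0).$$

The derivative of $r\mapsto J(\beta^k+rd^k)$ is

$$(r-1)b_k^2-\ell_ky_k\,\psi'\big((1-r\ell_k)y_k\big).$$

It is negative at $r=1/\ell_k$ and positive at $r=1$. Thus $\frac13<1/\ell_k<r_k<1$. The number $\kappa_k=r_k\ell_k-1$ lies in $(0,2)$, and the second and fourth coordinates of $\alpha^{k+1}$ are $-\kappa_ky_k$ and $w_k$. This completes the induction. Both line searches have unique solutions, because $x_k\ne0$ and $b_k\ne0$.

Setting the derivative equal to zero, we get

$$\kappa_k=\frac{\ell_k-1}{1+c_ky_k^2/b_k^2},\qquad c_k=(1+\varepsilon^2)\,\ell_k^2\,\ell(\kappa_ky_k)\in[8,9].$$

The ratios $\sigma_k=|y_k|/w_k$, $X_k=x_k/w_k$ and $U_k=u_k/w_k$ are unaffected by rescaling. Therefore

$$\sigma_{k+1}=\kappa_k\sigma_k,\qquad X_{k+1}=X_k+r_k\frac{b_k}{w_k},\qquad U_{k+1}=U_k+\varepsilon r_k\ell_k\sigma_k.\tag{3.16}$$

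*Step 3: orders of magnitude.* By Proposition 3.3, $J(\beta^k)\to0$. So $x_k\to1$, $y_k\to0$ and $w_k\to0$. If $k$ is large and $\sigma_k\ge1$, then (3.15) gives

$$\frac{|y_k|}{b_k}=\frac{x_k}{1/\sigma_k+|\psi'(y_k)|}\ge\frac12,$$

and so $\kappa_k<1$. Since always $\kappa_k<2$, the sequence $(\sigma_k)$ is bounded. Now (3.15) yields $b_k/w_k\to1$. For large $k$ we thus have

$$\kappa_k=\frac{\ell_k-1}{1+C_k\sigma_k^2},\qquad7\le C_k\le9.\tag{3.17}$$

It follows that $\sigma_{k+1}\le(\ell_k-1)/(2\sqrt7)\le\frac14$, and hence $\kappa_k\ge\frac12$ for large $k$. Also $\kappa_k\ge1$ whenever $\sigma_k\le\varepsilon/3$. So $\inf_k\sigma_k>0$.

For large $k$ the increments of $X_k$ lie in $[\frac13,2]$. Consequently $kw_k$ and $k|y_k|$ stay between two positive constants, and

$$\ell_k=2+\varepsilon^2+\varepsilon\sin^2(\log\log k)+o(1).$$

*Step 4: oscillation.* Let $N=N_n=\lfloor\exp(\exp(n\pi/2))\rfloor$ with $n$ large, and consider the window $N/\log N\le k\le N$. On this window, $\log\log k=n\pi/2+o(1)$ uniformly.

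If $n$ is even, then $\ell_k-1\le1+2\varepsilon^2$ on the window. When $\sigma_k\ge\varepsilon$, formula (3.17) gives $\kappa_k\le(1+2\varepsilon^2)/(1+7\varepsilon^2)<1$. When $\sigma_k<\varepsilon$, we have $\sigma_{k+1}<2\varepsilon$. So, after a number of steps bounded independently of $n$, we have $\sigma_k\le2\varepsilon$ on the rest of the window.

If $n$ is odd, then $\ell_k-1\ge1+\varepsilon$ on the window. When $\sigma_k\le\sqrt\varepsilon/4$, we have $\kappa_k\ge(1+\varepsilon)/(1+9\varepsilon/16)>1$. Otherwise $\sigma_{k+1}\ge\sqrt\varepsilon/8$. Since $\inf_k\sigma_k>0$, after a bounded number of steps we have $\sigma_k\ge\sqrt\varepsilon/8$ on the rest of the window.

These bounds cover all but $o(N)$ of the indices $k<N$. We have $u_N=x_NU_N/X_N$ and $1<r_k\ell_k<3$, so (3.16) gives

$$\limsup_{n\text{ even}}u_{N_n}\le18\varepsilon^2<\frac{\varepsilon^{3/2}}{16}\le\liminf_{n\text{ odd}}u_{N_n}.$$

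Thus $(\beta^k)$ does not converge. Neither does $(\alpha^k)$, since $r_kd^k\to0$.

*Step 5: the prescribed $I$, $L$ and $\rho$.* Since $1/w_k=X_k+b_k/w_k$, the sequence $(w_k)$ is eventually decreasing. Hence $t_k<1$ for all $k$ from some $k_0$ on. Starting from $\alpha^{k_0}$, the runs with $I=\mathbb R_+$ and $I=[0,1]$ coincide, and (N) holds.

Finally, choose $\varepsilon$ so that $L_\varepsilon\le\rho L$, and multiply $J$ by $L/L_\varepsilon$. The gradient becomes $L$-Lipschitz and the iterates do not change. The exact steps become smaller than $L_\varepsilon/L\le\rho$, so they are also the steps of rule $(E_\rho)$. □

The case $\rho=\infty$ shows that [2, Proposition 3.8] becomes false if strong convexity is replaced by convexity and the algorithm is left unchanged.

### 3.4 Application to the hard-margin SVM dual

Let $(x_i,y_i)_{i=1}^n$ be training data in which both labels $y_i=\pm1$ occur, and let $K$ be a positive semidefinite kernel. With $A=(y_iy_jK(x_i,x_j))$, the dual problem is (1.1) for

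$$J(\alpha)=\tfrac12(A\alpha,\alpha)-\sum_i\alpha_i,\qquad\Omega=\{\alpha\in\mathbb R^n_+:(y,\alpha)=0\}.$$

Assume that the two classes are strictly separable in the feature space, so that $S\ne\emptyset$. Let $f$ be the maximum-margin decision function, normalized by $\min_iy_if(x_i)=1$.

**Corollary 3.9.** Suppose that $y_if(x_i)>1$ for at least one $i$. Run Algorithm (A), with either $I$, from a point $\alpha^0$ with positive entries, using rule $(E_\rho)$ with $\rho<2/\lambda_{\max}(A)$. Then $\alpha^k$ converges to the dual solution of least norm, and $T_k(J(\beta^k)-\bar J)\to\|\bar\alpha\|^2$. The matrix $A$ may be singular.

**Proof.** Let $\bar b$ be the bias of $f$. By quadratic programming duality, $f=\sum_j\bar\alpha_jy_jK(x_j,\cdot)+\bar b$. Hence $\bar g_i=y_if(x_i)-1-\bar by_i$. Since $(y,\alpha^0)=0$,

$$(\bar g,\alpha^0)=\sum_i\alpha_i^0\,(y_if(x_i)-1)>0.$$

So (N) holds and Corollary 3.6 applies. □

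A suitable starting point is $\alpha^0_i=c/n_i$, where $n_i$ is the size of the class of $x_i$ and $c>0$ is small.

## 4 A penalized algorithm on a convex cone

Condition (N) cannot be omitted from Theorem 3.5. For example, if $\bar g=0$, the algorithm can start at another solution and stay there. However, (N) can always be enforced by adding a variable $w\ge0$ with cost $w$, which only adds a linear penalty to the rescaling. Since admissibility can be tested, we can also dispense with the constant $L$.

**Algorithm (B)**

- Choose $\rho>0$, $\alpha^0\in\Omega$ and $w>0$ with $J(\alpha^0)+w<J(0)$.
- Take $t_0\in\arg\min_{t\in[0,1]}\{J(t\alpha^0)+tw\}$, and set $\beta^0=t_0\alpha^0$ and $w_0=t_0w$.
- For $k\ge0$:
  - set $d^k=P_\Omega(-\nabla J(\beta^k))$;
  - for $r=\rho,\rho/2,\rho/4,\dots$, compute
  $$t\in\arg\min_{\tau\in[0,1]}\{J(\tau(\beta^k+rd^k))+\tau w_k\},\qquad\beta=t(\beta^k+rd^k),$$
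  until $\min\{D(\beta^k,\beta),D(\beta,\beta^k)\}\ge\frac r2\|\nabla J(\beta)-\nabla J(\beta^k)\|^2$;
  - set $r_k=r$, $\beta^{k+1}=\beta$ and $w_{k+1}=tw_k$.

If $P_\Omega(-\nabla J(0))=0$, then $\bar\alpha=0$ and there is nothing to compute. Otherwise a small positive multiple of this vector can serve as $\alpha^0$.

**Theorem 4.1.** Suppose that $\nabla J$ is Lipschitz on bounded sets and $0\notin S$. Then Algorithm (B) is well defined and $\inf_kr_k>0$. Both $\beta^k$ and $T_kd^k$ converge in norm to $\bar\alpha$, and

$$J(\beta^k)-\bar J\le\frac{R^2}{T_k}\qquad(k\ge1).$$

**Proof.** At iteration $k$, all trial points lie in the ball of radius $\|\beta^k\|+\rho\|d^k\|$. By Lemma 2.2, the test is passed once $r$ is small enough. So the algorithm is well defined.

Consider $\hat J(\alpha,w)=J(\alpha)+w$ on the cone $\hat\Omega=\Omega\times\mathbb R_+$. Its least-norm solution is $(\bar\alpha,0)$, and its gradient there is $(\bar g,1)$. Condition (N) holds, because $(\bar g,\alpha^0)+w>0$. Moreover,

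$$P_{\hat\Omega}\big(-\nabla\hat J(\beta^k,w_k)\big)=(d^k,0),$$

and the linear term $w$ changes neither $D$ nor differences of gradients. Hence $(\beta^k,w_k)$ is a run of Algorithm (A) for $\hat J$, with $I=[0,1]$ and $1$-admissible steps. Proposition 3.3 i) gives the bound on the values.

We now apply Lemma 3.4 to this run. Since $s_k\le1$, we get $\|d^k\|\le a_0$ and

$$\|\beta^k\|\le\|(\beta^0,w_0)\|+a_0s_kT_k\le\|(\beta^0,w_0)\|+a_0R^2/\delta.$$

So the iterates and all trial points lie in a single ball, of radius $B$ say. Let $L$ be a Lipschitz constant of $\nabla J$ on the ball of radius $3B$. Every trial step $r\le1/L$ is accepted, and therefore $\min\{\rho,1/(2L)\}\le r_k\le\rho$. Theorem 3.5 iii), applied to $\hat J$, gives the two limits. □

In particular, Theorem 4.1 applies to every convex $C^2$ function on $\mathbb R^n$ that attains its minimum on a closed convex cone, apart from the trivial case $0\in S$.

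## Conclusion

Strong convexity in the theorem of Bessi and Soumare can be replaced by the step bound $\rho<2/L$ and condition (N), provided that the rescaling is limited to $[0,1]$ or the least-norm solution is the only one on its ray. The iterates then converge to that solution, and the error has an exact asymptotic expression. No larger threshold is possible. A linear penalty in the limited rescaling, combined with backtracking, removes both (N) and the global Lipschitz assumption.

We have not decided whether the iterates of Algorithm (A) converge in three cases: when $\rho=2/L$, when (N) fails, and when $I=\mathbb R_+$ and the ray through $\bar\alpha$ contains several solutions. In the last case, Theorem 3.5 still gives the exact rate and the convergence of the directions.
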